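\documentclass{llncs}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\newcommand{\Init}{\mathit{Init}}
\newcommand{\TR}{\mathit{Tr}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}

\title{Undecidability of Inferring Linear Integer Invariants by Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We give a short diagonal proof of Shoham's theorem that no algorithm decides whether a transition system and a safety property in quantifier free linear integer arithmetic (QFLIA) admit an inductive invariant in QFLIA. All that the proof needs from the language of invariants is that it defines every finite set. A variant, which also uses the decidability of QFLIA, covers systems that are promised to be safe.
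\end{abstract}

\section{Introduction}

This note concerns the question of whether a given system can be verified by an inductive invariant in quantifier free linear integer arithmetic (QFLIA). Shoham~\cite{Shoham} proved that the question is undecidable, even for systems written in QFLIA. Her proof runs a counter machine alongside a program that computes squares. Most of the work is a pigeonhole and convexity argument, which shows that if the machine runs forever, then no QFLIA formula is an invariant of the product.

We show that neither an auxiliary program nor an inexpressibility argument is needed. A decision procedure is itself a counter machine, and we ask it whether its own run has an invariant proving that it does not answer ``yes''. If it answers ``yes'', there is no such invariant. If it answers ``no'', then its run, being finite, is one. Sections~\ref{sec:warmup} and~\ref{sec:diagonal} make this precise and prove the theorem in full. Section~\ref{sec:safe} recovers a further feature of Shoham's proof, namely a reduction from the halting problem that produces only safe systems.

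\section{The QFLIA Invariant Inference Problem}

A QFLIA formula is a Boolean combination of linear equalities and inequalities with integer coefficients, whose variables range over $\Int$. An \emph{instance} consists of a transition system $(V,\Init,\TR)$ and a safety property $P$. Here $V$ is a finite set of variables, $\Init$ and $P$ are QFLIA formulas over $V$, and $\TR$ is a QFLIA formula over $V$ and a primed copy $V'$. States are valuations of $V$. The initial states are those satisfying $\Init$, and $t$ is a successor of $s$ if $\TR$ holds when $V$ is read from $s$ and $V'$ from $t$. The instance is \emph{safe} if $P$ holds in every state reachable from an initial state.

A formula $I$ over $V$ is an \emph{inductive invariant} of the instance if the implications
\[
\Init \to I, \qquad I \wedge \TR \to I', \qquad I \to P
\]
are valid, where $I'$ is $I$ with its variables primed. They are called initiation, consecution and safety. By the first two, $I$ holds in all reachable states, so an instance that has an inductive invariant is safe.

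\begin{definition}[QFLIA invariant inference~\cite{Shoham}]
The \emph{QFLIA invariant inference problem} takes an instance as input and asks whether some QFLIA formula is an inductive invariant of it.
\end{definition}

\begin{remark}
As stressed in~\cite{Shoham}, a safe instance may lack a QFLIA invariant, so the undecidability of safety does not settle this problem. The two questions do agree when only finitely many states are reachable, and this is the only case that the diagonal argument has to examine.
\end{remark}

\section{Undecidability of the Inference Problem}

We first write a run of a $2$-counter machine as an instance, in the standard way, and then diagonalize over these instances.

\subsection{Warmup: Invariants of terminating runs}
\label{sec:warmup}

A \emph{machine} $M$ has two counters $c_1,c_2$ and locations $1,\dots,\ell$. It halts at location $\ell$. Every location $i<\ell$ carries one instruction, which acts on one counter $c_k$ and is either an increment or a decrement with a zero test. With a variable $q$ for the location, the instruction is a formula $\theta_i$ of one of the forms
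\begin{align*}
& c_{3-k}'=c_{3-k} \wedge c_k'=c_k+1 \wedge q'=j,\\
& c_{3-k}'=c_{3-k} \wedge \big((c_k>0 \wedge c_k'=c_k-1 \wedge q'=j) \vee (c_k=c_k'=0 \wedge q'=h)\big),
\end{align*}
where $j$ and $h$ are locations. The run of $M$ on \emph{input} $n\in\Nat$ starts from $(q,c_1,c_2)=(1,2^n,0)$. It \emph{outputs} $v$ if it halts with $c_1=2^v$. The only result that we quote for the main theorem is the Turing completeness of this model.

\begin{fact}[Minsky~\cite{Minsky61,Minsky67}]
\label{fact:minsky}
For every partial computable function $f$ from $\Nat$ to $\Nat$ there is a machine that, on each input $n$, outputs $f(n)$ if $f(n)$ is defined and runs forever otherwise.
\end{fact}

Let $S(M,n)$ be the instance over $V=\{q,c_1,c_2\}$ given by
\begin{align*}
\Init &:= q=1 \wedge c_1=2^n \wedge c_2=0,\\
\TR &:= \textstyle\bigvee_{i<\ell}\,(q=i \wedge \theta_i),\\
P &:= \neg(q=\ell \wedge c_1=2).
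\end{align*}
Since $2^n$ is a constant, these are QFLIA formulas, and they are computable from $M$ and $n$. The reachable states are exactly the states of the run of $M$ on $n$. Thus $S(M,n)$ is unsafe if and only if $M$ outputs $1$ on $n$.

\begin{proposition}
\label{prop:runs}
Let $M$ be a machine and let $n\in\Nat$.
\begin{enumerate}
\item[(a)] If $M$ outputs $0$ on $n$, then $S(M,n)$ has a QFLIA inductive invariant.
\item[(b)] If $M$ outputs $1$ on $n$, then $S(M,n)$ has no inductive invariant.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $s_0,\dots,s_m$ be the run, and take $I:=\bigvee_{t\le m}\big((q,c_1,c_2)=s_t\big)$. Initiation holds because $s_0$ is the only initial state. Consecution holds because $s_{t+1}$ is the only successor of $s_t$ for $t<m$, and $s_m$ has none. Safety holds because only $s_m$ has $q=\ell$, and it has $c_1=1$.

(b) The instance is unsafe.
\qed
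\end{proof}

\subsection{The diagonal argument}
\label{sec:diagonal}

The argument is the one by which Kleene~\cite{Kleene} obtained a pair of recursively inseparable sets. Inseparability has been applied to invariants before, by Blass and Gurevich~\cite{BG}, who construct a correct program with no decidable loop invariant. Our contribution is the observation that, given Proposition~\ref{prop:runs}, Kleene's argument also settles the inference problem.

Fix an effective enumeration $M_0,M_1,\dots$ of all machines.

\begin{theorem}[Shoham~\cite{Shoham}]
\label{thm:main}
No algorithm solves the QFLIA invariant inference problem for transition systems and safety properties given in QFLIA.
\end{theorem}

\begin{proof}
Otherwise the total function
\[
f(n)=\begin{cases}
1 & \text{if $S(M_n,n)$ has a QFLIA inductive invariant,}\\
0 & \text{otherwise}
\end{cases}
\]
is computable. By Fact~\ref{fact:minsky}, some machine $M_e$ computes it. In particular, $M_e$ outputs $f(e)$ on input $e$. Apply Proposition~\ref{prop:runs} to $S(M_e,e)$. If $f(e)=0$, then part~(a) gives $f(e)=1$. If $f(e)=1$, then part~(b) gives $f(e)=0$. This is a contradiction.
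\qed
\end{proof}

\begin{remark}
Earlier proofs of this kind of result design a safe system and then show that every candidate invariant fails for it. Shoham, whose scheme follows Padon et al.~\cite{Padon}, takes midpoints of states on a parabola. Monniaux~\cite{Monniaux19,Monniaux26} also uses parabolas, to treat convex polyhedra. Fijalkow et al.~\cite{FLOOPW} and Lefaucheux et al.~\cite{LOPW} treat semilinear invariants of rational and of integer linear systems, respectively, by reductions from the infinite Post correspondence problem. The lightest such device that we know of is in~\cite[Sect.~4.3 of the arXiv version]{FLOOPW}, and it could be attached to a counter machine as well. An extra variable counts up in steps of two, the simulation is erased, and the variable counts down towards an odd target. One then argues that linear inequalities cannot express parity.

The proof above keeps only the easy part of these reductions, that a finite run can be listed. It adds no variable or transition to the machine, and it never looks at the form of a candidate invariant. It does not reprove the results for convex polyhedra, which cannot list arbitrary finite sets, or those for systems without guards.
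\end{remark}

\subsection{A reduction that produces only safe systems}
\label{sec:safe}

The statement of Theorem~\ref{thm:main} places no promise on the input, but all the instances built in~\cite{Shoham} are safe. To obtain this too, we let a machine output $1$ only after it has found an invariant proving that it will not. The construction adapts the race between a witness and a proof that Shepherdson~\cite{Shepherdson}, following Rosser, used to represent recursively enumerable sets in formal theories.

We need one more standard fact: validity of QFLIA formulas is decidable~\cite{Presburger}. Hence we can \emph{search} for an invariant of an instance, by enumerating the QFLIA formulas and testing the three implications for each. The search terminates exactly when a QFLIA inductive invariant exists.

Let $W\subseteq\Nat$ be recursively enumerable, and let $\langle\cdot,\cdot\rangle\colon\Nat^2\to\Nat$ be a computable bijection. Define a partial computable function $g$ as follows. On input $n=\langle a,b\rangle$, alternate between the steps of two processes:
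\begin{itemize}
\item process $0$ enumerates $W$, and terminates if and when $b$ appears;
\item process $1$ searches for an invariant of $S(M_a,n)$.
\end{itemize}
The value $g(n)$ is the number of the process that terminates first, and is undefined if neither does. By Fact~\ref{fact:minsky}, fix a machine $M_u$ that computes $g$, and put $S_b:=S(M_u,\langle u,b\rangle)$. The map $b\mapsto S_b$ is computable.

\begin{proposition}
\label{prop:safe}
Every $S_b$ is safe, and it has a QFLIA inductive invariant exactly when $b\in W$.
\end{proposition}

\begin{proof}
Let $n=\langle u,b\rangle$. On this input, process $1$ searches for an invariant of $S_b$ itself. If $g(n)=1$, then it has found one although $M_u$ outputs $1$ on $n$, contrary to Proposition~\ref{prop:runs}(b). So $g(n)$ is $0$ or undefined, and $S_b$ is safe.

If $b\in W$, then process $0$ is terminating, so $g(n)$ is defined and equals $0$. By Proposition~\ref{prop:runs}(a), $S_b$ has a QFLIA inductive invariant. Conversely, if $S_b$ has such an invariant, then process $1$ is terminating, so again $g(n)$ is defined and equals $0$. This means that $b$ appeared in the enumeration of $W$.
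\qed
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} applies unchanged to any language of invariants that defines every finite subset of $\Int^3$, such as nonlinear integer arithmetic. The proof of Proposition~\ref{prop:safe} applies if, in addition, the instances with an invariant in that language form a recursively enumerable set. This covers QFLIA with divisibility by constants, and full Presburger arithmetic. Some additional hypothesis is necessary: if arbitrary sets may serve as invariants, then every safe instance has one.
\end{remark}

The search shows that the inference problem is recursively enumerable. In $S_b$, each state has at most one successor, and only the initial state depends on $b$. Taking $W$ to be the halting problem, we therefore obtain:

\begin{theorem}
The QFLIA invariant inference problem is many-one complete for the recursively enumerable sets. It remains undecidable under the promise that the instance is safe, even for deterministic systems with three variables and a single initial state, and for one fixed choice of $\TR$ and $P$.
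\end{theorem}

\end{document}
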